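# Minimax Lower Bounds of Latent Geometry Detection with Adaptive Queries: Gram Matrices, Spiked Matrices, Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pairwise similarities are routinely modelled as inner products of unobserved feature vectors. For isotropic Gaussian features of dimension $d$, reading order $d^{2/3}$ similarities suffices to tell this model from independent noise, and fewer do not suffice if the pairs are fixed in advance. For a learner who selects each pair after seeing the earlier answers, existing results give a lower bound of only $d^{1/3}$. We close this gap. For Gaussian features with an arbitrary normalized spectrum $\alpha$, with or without observation noise, every test making $T$ adaptive queries has advantage $O(T^{3/4}\sum_l\alpha_l^3)$. Counting signed triangles in a fixed submatrix is therefore query-optimal up to a universal constant. We also obtain the adaptive query complexity of detecting a rank-one Gaussian spike, of detecting geometry in dense random graphs, and of estimating the effective dimension within a constant factor. None of the bounds loses a logarithmic factor.

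**Keywords:** adaptive queries, Wishart matrix, random geometric graph, spiked Wigner model, minimax lower bound, martingales

## 1 Introduction

Many learning methods see their data only through pairwise similarities. Kernel machines work with a Gram matrix, and latent space models explain the edges of a network by the proximity of hidden vectors (Hoff et al., 2002). Each similarity may cost a computation, an experiment or a human judgement. This has motivated the study of how many similarities a learner must read (Cesa-Bianchi et al., 2015; Mazumdar and Saha, 2017; Fernandez et al., 2019). A basic task is to decide whether the similarities carry any geometry at all.

When all similarities among $n$ objects are observed, this task is well understood. The Gram matrix of $n$ standard Gaussian vectors in $\mathbb R^d$ can be distinguished from a matrix with independent Gaussian entries if $n^3\gg d$, and cannot if $n^3\ll d$ (Jiang and Li, 2015; Bubeck et al., 2016). The same threshold separates dense random geometric graphs from Erdős–Rényi graphs (Bubeck et al., 2016). For features with covariance spectrum $\alpha$, Eldan and Mikulincer (2020) showed that detection is possible when $n^3\gg(\|\alpha\|_2/\|\alpha\|_3)^6$, and Brennan et al. (2024) proved the converse. In each case the threshold is attained by counting signed triangles. Applied to a submatrix, this test reads $O(d^{2/3})$ entries.

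Lower bounds under partial observation have been developed for masks that are independent of the data. Brennan et al. (2021) analyse masked isotropic Wishart matrices through subgraph counts of the mask; their results imply that order $d^{2/3}$ non-adaptive queries are necessary. Bangachev and Bresler (2024) treat low-degree tests for geometric graphs under non-adaptive masks, and Göbel et al. (2026) treat bipartite models under random masks.

An adaptive learner can do more, for example by closing only those triangles whose first two sides look informative. To our knowledge, the only lower bound available against such a learner comes from the fact that $T$ queries involve at most $2T$ objects (Goldreich and Trevisan, 2003), which gives $T=\Omega(d^{1/3})$. The quadratic loss in this reduction is essentially unavoidable for general graph properties (Goldreich and Wigderson, 2021). Whether adaptivity makes latent geometry cheaper to detect has thus remained open. We show that it saves at most a constant factor. Our **contributions** are the following.

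1. For every covariance spectrum and every noise level, the adaptive query complexity of detecting geometry in a Gaussian Gram matrix is $\Theta(d_\alpha^{2/3})$, where $d_\alpha$ is the effective dimension defined below. The constants are universal. The same exponent governs the estimation of $d_\alpha$ within a factor of two.
2. Detecting a rank-one Gaussian spike of entrywise size $\theta$ takes $\Theta(\theta^{-4})$ adaptive queries.
3. At every fixed edge density, distinguishing a random geometric graph from an Erdős–Rényi graph takes $\Theta(d^{2/3})$ adaptive edge queries in the spherical model and $\Theta(d_\alpha^{2/3})$ in the anisotropic Gaussian model.

Section 2 fixes the notation and Section 3 states the results. Appendix A contains the proofs, Appendix B the auxiliary lemmas, and Appendix C the facts taken from the literature.

## 2 Notations

**General:** Let $[N]=\{1,\dots,N\}$ and $a\wedge b=\min(a,b)$. We write $a\lesssim b$, or $a=O(b)$, if $|a|\le Cb$ for a universal constant $C$. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

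**Probability:** $\mathrm{TV}$ and $\mathrm{KL}$ denote total variation distance and Kullback–Leibler divergence. The squared Hellinger distance of densities $p,q$ is $H^2=1-\int\sqrt{pq}$. It is convex in each argument, $H$ is a metric, and $H^2\le\mathrm{TV}\le\sqrt2H$.

**Queries:** An *array* is a family of real random variables $W_{ij}=W_{ji}$ indexed by pairs of distinct positive integers. A *$T$-query strategy* chooses, for $t=1,\dots,T$, a pair $e_t=\{i_t,j_t\}$ and receives $w_t=W_{i_tj_t}$. The pair $e_t$ is a measurable function of $w_1,\dots,w_{t-1}$ and of an independent random seed. Tests and estimators are measurable functions of the answers and the seed. For two array laws, define

$$\mathrm{TV}_T(\mathbb P,\mathbb P')=\sup\big|\mathbb P(\phi=1)-\mathbb P'(\phi=1)\big|,\qquad \mathrm{QC}(\mathbb P,\mathbb P')=\min\{T:\mathrm{TV}_T(\mathbb P,\mathbb P')\ge1/2\},$$

where the supremum is over all $T$-query strategies and tests $\phi$. Neither computation nor the number of available objects is restricted, so our lower bounds also hold for matrices of any finite size.

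**Gram matrices:** Let $\alpha\in[0,\infty)^d$ satisfy $0<|\alpha|\le1$, and put $\Lambda=\operatorname{diag}(\alpha)$ and $\sigma^2=1-|\alpha|^2$. We denote by $\mathbb P_\alpha$ the law of

$$W_{ij}=X_i^\top\Lambda X_j+\sigma Z_{ij},$$

where the $X_i\sim N(0,I_d)$ and the $Z_{ij}\sim N(0,1)$, $i<j$, are independent. These are inner products of $N(0,\Lambda)$ features, observed without noise if $|\alpha|=1$. Under the null law $\mathbb Q$, the entries are independent $N(0,1)$ variables. Entries have mean zero and variance one under both laws. Set

$$\kappa_\alpha=\sum_l\alpha_l^3,\qquad d_\alpha=\kappa_\alpha^{-2}.$$

We call $d_\alpha$ the *effective dimension*. It equals $d$ in the isotropic case $\alpha_l=d^{-1/2}$. The spherical law $\mathbb S_d$, $d\ge2$, is that of $W_{ij}=d^{-1/2}X_i^\top X_j$, with independent $X_i$ uniform on the sphere of radius $\sqrt d$ in $\mathbb R^d$.

**Spiked matrices:** For $\theta\in(0,1]$, let $\mathbb P_\theta$ be the case $d=1$ of the model above:

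$$W_{ij}=\theta g_ig_j+\sqrt{1-\theta^2}\,Z_{ij},\qquad g_i\sim N(0,1).$$

**Geometric graphs:** Given an array law $\mathbb P$ and a measurable link $q:\mathbb R\to[0,1]$, the graph law $\mathbb G(\mathbb P,q)$ joins $i$ and $j$ with probability $q(W_{ij})$, independently given $W$. We write $\mathbb G_p(\mathbb P)$ when $q=1_{[s,\infty)}$ and $s$ is chosen to give edge probability $p$. The Erdős–Rényi law is $\mathrm{ER}_p$. A query to a graph returns the edge indicator.

## 3 Results

We present the query complexity of Gram matrices (Theorem 1), spiked matrices (Theorem 4) and geometric graphs (Theorem 6 and Corollary 7).

The obstacle in all three cases is that the mask depends on the revealed values. Moment computations that hold for each fixed mask therefore cannot be averaged over masks. We deal with this by attaching a martingale $M^{uv}$ to *every* pair, whether it is queried or not. For any $T$ distinct pairs, however they are selected,

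$$\sum_{t=1}^T\big(M_{t-1}^{i_tj_t}\big)^2\le\sqrt T\,\Big(\sum_{u,v}\max_t\,(M_t^{uv})^4\Big)^{1/2}.\tag{1}$$

For the martingales we use, the right-hand side is controlled by the Frobenius norm of the adjacency matrix of the mask. That norm is $\sqrt{2T}$ for every strategy, so no union bound over masks and no restriction on degrees is needed.

To cover all spectra, we follow the interpolation scheme that Brennan et al. (2024) used for fully observed matrices. The small eigenvalues are replaced by Gaussian noise all at once, and the large ones are then replaced one at a time. Both replacements need new proofs under adaptive queries. For the small eigenvalues, we resample the two endpoints of the current query. For a large eigenvalue, we bound the likelihood ratio from below using a Gaussian approximation of the posterior, whose covariance is constructed to be a martingale.

### 3.1 Gram Matrices

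**Theorem 1 (Query complexity of Gram matrices).** *There is a universal constant $C$ such that, for all $d$, $\alpha$ and $T\ge1$,*

$$1-C\big(\kappa_\alpha T^{3/4}\big)^{-2/3}\le\mathrm{TV}_T(\mathbb P_\alpha,\mathbb Q)\le C\kappa_\alpha T^{3/4}.$$

*The left inequality is achieved by a non-adaptive strategy. In particular, $\mathrm{QC}(\mathbb P_\alpha,\mathbb Q)=\Theta(d_\alpha^{2/3})$ with universal constants.*

Le Cam's two-point argument turns this into a statement about estimation.

**Corollary 2 (Estimation of the effective dimension).** *There are universal constants $c,C>0$ such that, for every $D\ge5$, the minimax failure probability*

$$\inf_{\hat d}\ \sup_{\alpha:\,d_\alpha\le D}\ \mathbb P_\alpha\big(\hat d\notin[d_\alpha/2,\,2d_\alpha]\big)$$

*over $T$-query estimators is at least $1/3$ if $T\le cD^{2/3}$, and at most $1/10$ if $T\ge CD^{2/3}$.*

**Remark 3.**

- **Comparison with full observation.** Taking $T=\binom n2$ and $\sigma=0$ bounds the distance between the full arrays on $n$ objects by $O(\sqrt{n^3/d_\alpha})$. Theorem 1 thus contains the impossibility threshold of Brennan et al. (2024). Conversely, their threshold gives only $\Omega(d_\alpha^{1/3})$ adaptive queries.
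- **Comparison with fixed masks.** Brennan et al. (2021) give finer information about each individual mask in the isotropic model. Theorem 1 covers masks chosen from the answers, and arbitrary spectra.

### 3.2 Spiked Matrices

The next result is the rank-one case of Theorem 1. We prove it directly and use it for the general case.

**Theorem 4 (Lower bound for a rank-one spike).** *For all $\theta\in(0,1]$ and $T\ge1$,*

$$\mathrm{TV}_T(\mathbb P_\theta,\mathbb Q)\lesssim\theta^3T^{3/4}.$$

Together with the left inequality of Theorem 1, this gives $\mathrm{QC}(\mathbb P_\theta,\mathbb Q)=\Theta(\theta^{-4})$.

**Remark 5 (Comparison with the spectral threshold).** In a fully observed $n\times n$ matrix, a Gaussian spike becomes reliably detectable when $\theta^2n$ exceeds a constant (Perry et al., 2018). A matrix of that size has order $\theta^{-4}$ entries. Theorem 4 shows that exploring a larger matrix adaptively cannot reduce this order.

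### 3.3 Geometric Graphs

**Theorem 6 (Lower bound for geometric graphs).** *Let $(\mathbb P,\kappa)$ be $(\mathbb P_\alpha,\kappa_\alpha)$ or $(\mathbb S_d,d^{-1/2})$. Let $q$ be any link with $p=\mathbb E_{\mathbb P}\,q(W_{12})\in(0,1)$. Then, for all $T\ge1$,*

$$\mathrm{TV}_T\big(\mathbb G(\mathbb P,q),\mathrm{ER}_p\big)\lesssim\frac{\kappa\,T^{3/4}}{\sqrt{p(1-p)}}.$$

**Corollary 7 (Query complexity of geometric graphs).** *Fix $p\in(0,1)$ and let $|\alpha|=1$. With constants depending only on $p$,*

$$\mathrm{QC}\big(\mathbb G_p(\mathbb S_d),\mathrm{ER}_p\big)=\Theta(d^{2/3}),\qquad \mathrm{QC}\big(\mathbb G_p(\mathbb P_\alpha),\mathrm{ER}_p\big)=\Theta(d_\alpha^{2/3}).$$

**Remark 8.**

- **Comparison with low-degree bounds.** The query lower bounds of Bangachev and Bresler (2024) concern non-adaptive masks and low-degree polynomial tests. Corollary 7 has neither restriction.
- **Sparse graphs.** Their analysis also covers vanishing edge densities. We do not claim that the dependence on $p$ in Theorem 6 is sharp.

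## Appendix A. Proofs

Theorem 4 and Proposition A.1 are proved independently and together yield Theorem 1. The remaining statements follow from these three.

When bounding $\mathrm{TV}_T$ from above, Lemma B.1 lets us assume that the strategy is deterministic and asks $T$ distinct pairs in $[N]$, where $N=2T$. It then suffices to bound the total variation distance between the laws of $(w_1,\dots,w_T)$. Under $\mathbb Q$, these answers are independent $N(0,1)$ variables.

Let $\mathcal F_t=\sigma(w_1,\dots,w_t)$, so that $e_t$ is predictable. Let $A_t$ be the symmetric $N\times N$ matrix that holds the first $t$ answers and is zero elsewhere. Let $G$ be the adjacency matrix of $\{e_1,\dots,e_T\}$. Then $\operatorname{tr}G=0$ and $\|G\|_F^2=2T$.

### A.1 Proof of Theorem 4

Put $\eta=\theta^4T$ and $x_t=\theta w_t$. We must prove a bound of order $\eta^{3/4}$, so we may assume $\eta\le8^{-4}$. In particular, $\theta\le1/8$. Unmarked expectations in this proof are under $\mathbb Q$.

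The likelihood ratio of the answers is

$$L=\mathbb E_{g\sim N(0,I_N)}\prod_{t=1}^T\ell_t(g),\qquad \ln\ell_t(g)=-\tfrac12\ln(1-\theta^2)+\frac{x_tg_{i_t}g_{j_t}-\frac12\theta^2g_{i_t}^2g_{j_t}^2-\frac12x_t^2}{1-\theta^2}.$$

The total variation distance equals $\mathbb E(1-L)_+$, so a lower bound on $L$ is enough. For every positive definite $\Sigma$, a change of measure and Jensen's inequality give

$$\ln L\ge\sum_t\mathbb E_{g\sim N(0,\Sigma)}\ln\ell_t(g)+\tfrac12\ln\det\Sigma-\tfrac12\operatorname{tr}(\Sigma-I).\tag{2}$$

This is the usual variational bound. It holds for each value of the answers, so $\Sigma$ may depend on them.

**Construction of $\Sigma$.** Let $E_t$ have ones in positions $(i_t,j_t)$ and $(j_t,i_t)$, and zeros elsewhere. Starting from $\Sigma_0=I$, define

$$\Sigma_t=\Sigma_{t-1}+\chi_tx_t\,\Sigma_{t-1}E_t\Sigma_{t-1},\qquad \chi_t=1\{\|R_{t-1}\|_F\le\tfrac14\},\qquad (R_t)_{uv}=\max_{s\le t}\big((\Sigma_s-I)_{uv}\big)^2.$$

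This is a linearized Gaussian filtering update, frozen once $\|R_t\|_F$ exceeds $1/4$. Each entry of $\Sigma_t$ is a martingale. Write $R=R_T$ and $\rho_t=(\Sigma_{t-1})_{i_tj_t}$.

**Control of $\Sigma$.** We claim that

$$\mathbb E\|R\|_F^2\lesssim\eta,\qquad \mathbb E\operatorname{tr}R\lesssim\eta,\qquad \theta^2\,\mathbb E\sum_t\rho_t^2\lesssim\eta^{3/2}.\tag{3}$$

Let $t_*$ be the last time with $\chi_{t_*}=1$. Put $\tilde R=R_{t_*-1}$ and $U=3I+\tilde R$. Then $\|\tilde R\|_F\le\frac14\wedge\|R\|_F$. Whenever $\chi_t=1$, the diagonal entries of $\Sigma_{t-1}$ lie in $[\frac12,\frac32]$, and hence $((\Sigma_{t-1})_{uv})^2\le U_{uv}$ for all $u,v$. The predictable quadratic variation $V_{uv}$ of the $(u,v)$ entry therefore satisfies

$$V_{uv}\le2\theta^2\sum_t\big(U_{ui_t}U_{vj_t}+U_{uj_t}U_{vi_t}\big)=2\theta^2(UGU)_{uv}=2\theta^2(9G+J)_{uv},\tag{4}$$

where $J=3\tilde RG+3G\tilde R+\tilde RG\tilde R$. Both $\|J\|_F$ and $\operatorname{tr}J$ are at most $7\sqrt{2T}\,\|\tilde R\|_F$. Consequently,

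$$\mathbb E\|R\|_F^2\overset{(a)}\lesssim\sum_{u,v}\mathbb EV_{uv}^2\overset{(b)}\lesssim\theta^4T=\eta,\qquad \mathbb E\operatorname{tr}R\overset{(a)}\lesssim\sum_u\mathbb EV_{uu}\overset{(c)}\lesssim\theta^2\sqrt T\,\mathbb E\|R\|_F\lesssim\eta.$$

Here (a) is Theorem C.1, (b) uses (4) and $\|\tilde R\|_F\le\frac14$, and (c) uses (4) and $\operatorname{tr}G=0$.

For the third claim, fix $u\ne v$. Multiply the $t$-th increment of the $(u,v)$ entry by the predictable indicator that $\{u,v\}\notin\{e_1,\dots,e_t\}$. If $e_t=\{u,v\}$, the resulting martingale has terminal value $\rho_t$. The term $9G_{uv}$ in (4) comes only from the query $\{u,v\}$ itself, which has now been removed. The new quadratic variation is thus at most $2\theta^2J_{uv}$. Theorem C.1 gives

$$\mathbb E\sum_t\rho_t^4\lesssim\theta^4\,\mathbb E\|J\|_F^2\lesssim\theta^4T\,\mathbb E\|R\|_F^2\lesssim\eta^2.$$

By the Cauchy–Schwarz inequality, $\mathbb E\sum_t\rho_t^2\lesssim\sqrt T\eta$. This completes the proof of (3).

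**Evaluation of the variational bound.** Consider the event

$$\mathcal E=\Big\{\|R\|_F\le\tfrac14,\ \ \sum_tx_t^4\le8^{-4}\Big\}.$$

By (3) and Markov's inequality, $\mathbb Q(\mathcal E^c)\lesssim\eta$. On $\mathcal E$, we have $\chi_t=1$ and $|x_t|\le1/8$ for all $t$.

Work on $\mathcal E$, fix $t$, and drop this index from $x_t,\rho_t,i_t,j_t$. Write the $\{i,j\}$ blocks of $\Sigma_{t-1}$ and of $\Sigma_T$ as

$$\begin{pmatrix}a&\rho\\\rho&b\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}a'&\rho'\\\rho'&b'\end{pmatrix}.$$

Their diagonal entries lie in $[\frac12,\frac32]$, and $|\rho|,|\rho'|\le\frac12$.

Suppose inductively that $\Sigma_{t-1}$ is positive definite. The only possible non-zero eigenvalues of $\Sigma_{t-1}^{1/2}E_t\Sigma_{t-1}^{1/2}$ are $\rho\pm\sqrt{ab}$, which have modulus at most $2$. Hence $\Sigma_t$ is positive definite, and

$$\delta:=\frac{\det\Sigma_t}{\det\Sigma_{t-1}}=(1+x\rho)^2-x^2ab\in\Big[\frac9{16},\frac{25}{16}\Big].$$

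Let $P_t$ vanish outside the $\{i,j\}$ block, and on that block let

$$P_t=\frac1\delta\begin{pmatrix}-x^2b&x(1+x\rho)\\x(1+x\rho)&-x^2a\end{pmatrix}.$$

Direct multiplication shows that $(I+xE_t\Sigma_{t-1})P_t=xE_t$, which is equivalent to $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}-P_t$. Summing over $t$ gives $\Sigma_T^{-1}=I-\sum_tP_t$. Taking the inner product with $\Sigma_T$, we obtain

$$\operatorname{tr}(\Sigma_T-I)=\sum_t\langle P_t,\Sigma_T\rangle.$$

Now apply (2) with $\Sigma=\Sigma_T$. Under $N(0,\Sigma_T)$, the mean of $g_i^2g_j^2$ is $a'b'+2\rho'^2$. Thus $\ln L\ge\sum_t\psi_t$, where

$$\psi_t=\frac{\ln\delta}2-\frac{2x(1+x\rho)\rho'-x^2(ab'+a'b)}{2\delta}-\frac{\ln(1-\theta^2)}2+\frac{x\rho'-\frac12\theta^2(a'b'+2\rho'^2)-\frac12x^2}{1-\theta^2}.$$

Let $y_t=\max(|x|,\theta)$. We have $\rho^2,\rho'^2\le R_{ij}$ and $\delta-1=O(y_t\sqrt{R_{ij}}+y_t^2)$. Up to errors $O(y_t^2R_{ij}+y_t^4)$:

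- the first term of $\psi_t$ is $x\rho-\frac12x^2ab$;
- the second, with its sign, is $-x\rho'+\frac12x^2(ab'+a'b)$;
- the last two together are $x\rho'-\frac12\theta^2(a'b'-1)-\frac12x^2$.

The terms $\pm x\rho'$ cancel. Moreover, both $ab'+a'b-ab-1$ and $a'b'-1$ equal $(a'-1)+(b'-1)+O(\sqrt{R_{ii}R_{jj}})$. Therefore

$$\psi_t=x\rho+\tfrac12(x^2-\theta^2)\big[(a'-1)+(b'-1)\big]+O\Big(y_t^2R_{ij}+y_t^2\sqrt{R_{ii}R_{jj}}+y_t^4\Big).\tag{5}$$

**Summation.** Define $Y=\sum_ty_t^4$ and $B_u=\sum_{t:\,u\in e_t}(x_t^2-\theta^2)$. Then $\mathbb EY\le4\eta$, and $Y\le1$ on $\mathcal E$. Orthogonality of martingale increments gives $\mathbb E\sum_uB_u^2=4\eta$.

The middle terms of (5) sum to $\frac12\sum_u(\Sigma_T-I)_{uu}B_u$, whose modulus is at most $\operatorname{tr}R+\sum_uB_u^2$. As the queried pairs are distinct, the Cauchy–Schwarz inequality gives

$$\sum_ty_t^2R_{i_tj_t}\le\sqrt Y\,\|R\|_F,\qquad \sum_ty_t^2\sqrt{R_{i_ti_t}R_{j_tj_t}}\le\sqrt Y\operatorname{tr}R.$$

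On $\mathcal E$, it follows that

$$(-\ln L)_+\le\Big|\sum_tx_t\rho_t\Big|+O\Big(Y+\|R\|_F^2+\operatorname{tr}R+\sum_uB_u^2\Big).$$

The martingale $\sum_tx_t\rho_t$ has variance $\theta^2\,\mathbb E\sum_t\rho_t^2$. Using (3) and $(1-L)_+\le1\wedge(-\ln L)_+$, we conclude that

$$\mathbb E(1-L)_+\le\mathbb Q(\mathcal E^c)+\mathbb E\big[(-\ln L)_+1_{\mathcal E}\big]\lesssim\eta+\eta^{3/4}\lesssim\theta^3T^{3/4}.\qquad\blacksquare$$

### A.2 Proof of Theorem 1

We first treat noiseless arrays without large eigenvalues.

**Proposition A.1 (Flat spectra).** *If $|\alpha|=1$ and $\bar\alpha=\max_l\alpha_l$, then $\mathrm{TV}_T(\mathbb P_\alpha,\mathbb Q)\lesssim\bar\alpha T^{3/4}$. Likewise, $\mathrm{TV}_T(\mathbb S_d,\mathbb Q)\lesssim d^{-1/2}T^{3/4}$.*

*Proof.* We start with $\mathbb P=\mathbb P_\alpha$ and write $\kappa=\kappa_\alpha$, noting that $\kappa\le\bar\alpha$. We may assume $\varepsilon:=\bar\alpha T^{3/4}\le1/2$. Then $\Lambda$ has rank at least $\bar\alpha^{-2}\ge2N$.

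Let $X$ be the matrix with rows $X_1^\top,\dots,X_N^\top$. Define

$$\Gamma=X\Lambda^2X^\top,\qquad \xi=\|\Gamma-I\|+\bar\alpha^{-1}\|X\Lambda^3X^\top-\kappa I\|,\qquad \omega=\max_u(\Gamma_{uu}-1)^2.$$

The matrix $\Gamma$ is almost surely positive definite. Lemma B.4, applied with $N$ rows and with one row, gives

$$\mathbb E_{\mathbb P}\,\xi^4\lesssim\bar\alpha^4T^2,\qquad \mathbb E_{\mathbb P}\,\omega\le\big(N\,\mathbb E_{\mathbb P}(\Gamma_{11}-1)^4\big)^{1/2}\lesssim\bar\alpha^2\sqrt T.\tag{6}$$

**The conditional law of an answer.** Fix $t$ and write $e_t=\{i,j\}$. For $u\in\{i,j\}$, let $S_u$ be the set of indices paired with $u$ before time $t$. Let $a_u$ be row $u$ of $A_{t-1}$, and let $s_u=|a_u|^2$. Label the endpoints so that $s_j\le s_i$. Since $e_t$ is a new pair, $S_i$ and $S_j$ contain neither $i$ nor $j$.

Let $\mathcal H$ be generated by $\mathcal F_{t-1}$ and $(X_l)_{l\notin e_t}$. The event that the first $t$ queries form a given sequence depends only on the entries at the first $t-1$ pairs of that sequence. On this event, conditioning on $\mathcal F_{t-1}$ is therefore the same as conditioning on those fixed entries. Given $\mathcal H$, they impose separate linear constraints on $X_i$ and $X_j$. So these two vectors are conditionally independent, with

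$$X_u\mid\mathcal H\sim N(m_u,\Pi_u),\qquad m_u=\Lambda X^\top b_u.$$

Here $b_u$ equals $(\Gamma_{S_uS_u})^{-1}(a_u)_{S_u}$ on $S_u$ and zero elsewhere. The matrix $\Pi_u$ projects onto the orthogonal complement of $\{\Lambda X_l:l\in S_u\}$.

Given $\mathcal H$ and $X_i$, the answer $w_t$ has law $N(\mu,\nu)$, where

$$\mu=X_i^\top\Lambda m_j,\qquad \nu=\Gamma_{ii}-\Gamma_{iS_j}(\Gamma_{S_jS_j})^{-1}\Gamma_{S_ji}>0.$$

The formula for the Hellinger affinity of two Gaussians gives

$$H^2\big(N(\mu,\nu),N(0,1)\big)=1-\sqrt{\frac{2\sqrt\nu}{1+\nu}}\;e^{-\mu^2/(4+4\nu)}\le(1\wedge\mu^2)+\big(1\wedge(\nu-1)^2\big).\tag{7}$$

**The bound for one query.** On $\{\xi\le1/2\}$, we have

$$|\nu-1|\le\sqrt\omega+2\xi^2,\qquad |m_j|^2=a_j^\top b_j\le2s_j,\qquad |b_u|\le2\sqrt{s_u},\qquad |b_u-a_u|\le2\xi\sqrt{s_u}.$$

Given $\mathcal H$, the variable $\mu$ has variance $|\Pi_i\Lambda m_j|^2\le\bar\alpha^2|m_j|^2$ and mean $\bar\mu=b_i^\top X\Lambda^3X^\top b_j$. On $\{\xi\le1/2\}$,

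$$|\bar\mu-\kappa\,a_i^\top a_j|\le\bar\alpha\xi|b_i||b_j|+\kappa\,|b_i^\top b_j-a_i^\top a_j|\le10\,\bar\alpha\xi\sqrt{s_is_j}.$$

We also have $\mathbb E_{\mathbb P}[1\wedge\mu^2\mid\mathcal H]\le1\wedge(\bar\mu^2+\bar\alpha^2|m_j|^2)$. On $\{\xi>1/2\}$, we bound every truncated quantity by $1\le16\xi^4$.

Let $h_t^2$ be the squared Hellinger distance between $N(0,1)$ and the $\mathbb P$-law of $w_t$ given $\mathcal F_{t-1}$. Convexity, (7) and the bounds above yield

$$h_t^2\lesssim\bar\alpha^2(a_i^\top a_j)^2+\bar\alpha^2s_j+\mathbb E_{\mathbb P}\big[\omega+\xi^4+\bar\alpha^2\xi^2s_is_j\,\big|\,\mathcal F_{t-1}\big].\tag{8}$$

**Summation.** Let $\pi_t$ be the value of $s_is_j$ at step $t$, and let $K_t=\sum_{r\le t}\pi_r$. Both processes are predictable. The pairs are distinct and the row norms increase with time. Hence, with $s_j$ also evaluated at step $t$,

$$K_T\le\tfrac12\|A_T\|_F^4=2\Big(\sum_tw_t^2\Big)^2,\qquad \sum_ts_j\le\sum_t\sqrt{\pi_t}\le\sqrt{TK_T}.$$

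It follows that $\mathbb E_{\mathbb Q}K_T^2\lesssim T^4$ and $\mathbb E_{\mathbb Q}\sum_ts_j\lesssim T^{3/2}$. Lemma B.3 gives $\mathbb E_{\mathbb Q}\sum_t(a_i^\top a_j)^2\lesssim T^{3/2}$. With the stopping time $\tau$ of Lemma B.2,

$$\mathbb E_{\mathbb P}\sum_{t\le\tau}h_t^2\overset{(a)}\lesssim\bar\alpha^2T^{3/2}+T\,\mathbb E_{\mathbb P}[\omega+\xi^4]+\bar\alpha^2\big(\mathbb E_{\mathbb P}\,\xi^4\cdot\mathbb E_{\mathbb P}K_\tau^2\big)^{1/2}\overset{(b)}\lesssim\varepsilon^2+\varepsilon^4.$$

In (a), we applied Lemma B.2(ii) to the first two terms of (8) and the Cauchy–Schwarz inequality to the last. In (b), we used (6) and Lemma B.2(ii) for the process $K_t^2$. Lemma B.2(i) now proves the Gaussian claim.

**The spherical case.** Keep the same definitions, with $\Lambda=d^{-1/2}I$ and $\bar\alpha=\kappa=d^{-1/2}$. Then $\omega=0$ and $\xi=2\|\Gamma-I\|$.

Take independent radii $r_u$ such that the $r_uX_u$ are standard Gaussian vectors, and let $\Gamma'$ be the corresponding Gaussian version of $\Gamma$. Then $\mathbb E[\Gamma'-I\mid X]=(\mathbb Er_1)^2(\Gamma-I)$. Hölder's inequality gives $(\mathbb Er_1)^2\ge(\mathbb Er_1^2)^3/\mathbb Er_1^4\ge1/3$. So (6) continues to hold, by Jensen's inequality.

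Given $\mathcal H$, the vectors $X_u-m_u$, $u\in\{i,j\}$, are independent and uniform on spheres in the ranges of the $\Pi_u$. Their covariances are $\gamma_u\Pi_u$, where

$$\gamma_u=\frac{d-|m_u|^2}{d-|S_u|}\le2.$$

The conditional mean of $\mu$ is unchanged, and our bound on its conditional variance at most doubles.

Given also $X_i$, the answer is $\mu+\sqrt{\gamma_j\nu}\,\zeta$. Here $\zeta$ has a density and, by Theorem C.3, is within total variation distance $O(1/d)$ of $N(0,1)$. Further, $|\gamma_j\nu-1|\le2|\nu-1|+|\gamma_j-1|$, and $|\gamma_j-1|\le2(T+2s_j)/d$ on $\{\xi\le1/2\}$.

By (7), the triangle inequality for $H$, and $1\wedge(s_j/d)^2\le\bar\alpha^2s_j$, the bound (8) holds with an additional term $O(\bar\alpha^2+\bar\alpha^4T^2)$. Over $T$ queries, this term contributes $O(\varepsilon^2)$. The summation is otherwise unchanged. $\blacksquare$

We now prove the two inequalities of Theorem 1, writing $\kappa=\kappa_\alpha$.

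**The right inequality.** Call coordinate $l$ *large* if $\alpha_l>4\kappa$, and *small* otherwise. Then

$$\sum_{l\text{ large}}\alpha_l^2\le\frac1{4\kappa}\sum_l\alpha_l^3=\frac14.$$

Let $s^2=\sum_{l\text{ small}}\alpha_l^2$, so that $s^2+\sigma^2\ge3/4$. If $s\ge1/2$, the small coordinates contribute $s$ times a noiseless array whose largest eigenvalue parameter is at most $8\kappa$. By Proposition A.1 and Lemma B.1(ii), replacing this contribution by independent $N(0,s^2)$ entries costs $O(\kappa T^{3/4})$ in $\mathrm{TV}_T$. If $s<1/2$, we make no replacement. In both cases, the array now contains independent Gaussian noise of variance at least $1/2$.

We remove the remaining coordinates one at a time. Suppose the current noise variance is $\tilde\sigma^2\ge1/2$. Coordinate $l$ and the noise together form $(\alpha_l^2+\tilde\sigma^2)^{1/2}$ times an array with law $\mathbb P_\theta$, where

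$$\theta=\alpha_l(\alpha_l^2+\tilde\sigma^2)^{-1/2}\le\sqrt2\,\alpha_l.$$

By Theorem 4 and Lemma B.1(ii), replacing them by noise of variance $\alpha_l^2+\tilde\sigma^2$ costs $O(\alpha_l^3T^{3/4})$. The final array has law $\mathbb Q$. The triangle inequality bounds the total cost by $O(\kappa T^{3/4})$.

**The left inequality.** We may assume $\sqrt T\kappa^{2/3}\ge3$, since otherwise the claim is trivial for $C\ge3$. Let $n=\lfloor\sqrt T\rfloor\ge3$ and $r=n\kappa^{2/3}\in[1,n]$. Query all pairs in $[n]$ and compute the signed triangle average

$$\hat\kappa=\binom n3^{-1}\sum_{i<j<k}W_{ij}W_{jk}W_{ki}.$$

Under $\mathbb Q$, it has mean $0$ and variance $\binom n3^{-1}$. Under $\mathbb P_\alpha$, it has mean $\operatorname{tr}\Lambda^3=\kappa$.

Given $X_2$, the entry $W_{12}$ is a centred Gaussian whose variance is a convex combination of $1$ and squared standard Gaussians. Hence $\mathbb EW_{12}^4\le9$ and $\mathbb EW_{12}^6\le225$. The covariance of two summands of $\hat\kappa$ is:

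- zero if they share no index;
- $\operatorname{Var}(X_1^\top\Lambda^3X_1)=2\sum_l\alpha_l^6\le2\kappa^2$ if they share one;
- at most $\mathbb E[W_{12}^2(X_1^\top\Lambda^2X_2)^2]\le9\sum_l\alpha_l^4\le9\kappa^{4/3}$ if they share two;
- at most $225$ if they coincide.

Under either law, therefore,

$$\frac{\operatorname{Var}\hat\kappa}{\kappa^2}\lesssim\frac1n+\frac1{nr}+\frac1{r^3}\lesssim\frac1r\lesssim(\kappa T^{3/4})^{-2/3}.\tag{9}$$

Chebyshev's inequality, applied to the test $1\{\hat\kappa>\kappa/2\}$, completes the proof. $\blacksquare$

### A.3 Proof of Corollary 2

Let $d=\lfloor D/5\rfloor\ge D/10$, and consider the isotropic noiseless models of dimensions $d$ and $5d$. By Theorem 1 and the triangle inequality, their $\mathrm{TV}_T$ distance is $O(T^{3/4}/\sqrt D)$. This is at most $1/3$ when $c$ is small enough. The intervals $[d/2,2d]$ and $[5d/2,10d]$ are disjoint, so the two failure probabilities of any estimator sum to at least $2/3$. This proves the first claim.

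Now let $T\ge CD^{2/3}$ with $C$ large. By (9), $|\hat\kappa-\kappa_\alpha|\le\kappa_\alpha/4$ with probability at least $9/10$ whenever $d_\alpha\le D$. On this event, $\hat\kappa^{-2}\in[d_\alpha/2,2d_\alpha]$. $\blacksquare$

### A.4 Proof of Theorem 6

Let $p'=\mathbb E_{\mathbb Q}\,q(W_{12})$, so that $\mathbb G(\mathbb Q,q)=\mathrm{ER}_{p'}$. Theorem 1 or Proposition A.1, combined with Lemma B.1(ii), gives

$$\mathrm{TV}_T\big(\mathbb G(\mathbb P,q),\mathrm{ER}_{p'}\big)\lesssim\kappa T^{3/4}.$$

The case $T=1$ shows that $|p-p'|\lesssim\kappa$.

Distinct queries to an Erdős–Rényi graph return independent Bernoulli variables. Pinsker's inequality and the bound $\mathrm{KL}\le\chi^2$ thus give

$$\mathrm{TV}_T(\mathrm{ER}_{p'},\mathrm{ER}_p)\le\sqrt{\frac{T(p-p')^2}{2p(1-p)}}\lesssim\frac{\kappa\sqrt T}{\sqrt{p(1-p)}}.$$

Adding the two bounds proves the theorem. $\blacksquare$

### A.5 Proof of Corollary 7

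The lower bounds follow from Theorem 6. For the upper bounds, let $\kappa$ be as in that theorem. There is a constant $C_p$ such that, whenever $n^3\kappa^2\ge C_p$, the two graph laws restricted to $[n]$ have total variation distance at least $1/2$. Otherwise a sequence of counterexamples would contradict Theorem C.4. Querying all pairs for the smallest such $n$ uses at most a $p$-dependent multiple of $\kappa^{-4/3}$ queries. $\blacksquare$

## Appendix B. Auxiliary Results

Lemma B.1 collects the reductions for query strategies. Lemma B.2 is a stopped Hellinger chain rule, of a kind that is classical in the theory of Hellinger processes (Jacod and Shiryaev, 2003). Lemma B.3 controls the signed paths of length two that a strategy closes. Lemma B.4 is a standard moment bound.

**Lemma B.1 (Reductions).**

*(i) $\mathrm{TV}_T$ satisfies the triangle inequality.*

*(ii) Let $V$ be an array that is independent of $W$ and has the same law under both hypotheses. Replacing $W_{ij}$ by $f(W_{ij},V_{ij})$, for a measurable $f$, does not increase $\mathrm{TV}_T$.*

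*(iii) For the laws of Section 2, the supremum defining $\mathrm{TV}_T$ may be restricted to deterministic strategies that ask $T$ distinct pairs in $[2T]$.*

*Proof.* Part (i) holds for each test separately. For (ii), include $V$ in the seed; one query to $W$ then simulates one query to the new array.

For (iii), conditioning on the seed reduces the problem to deterministic strategies. A repeated query can be answered from memory, and unused queries can be spent on new pairs whose answers are ignored. Finally, relabel the indices in order of first appearance. The latent vector of an unseen index is independent of the past and has the same law for every index. The same holds for the noise of an unseen pair. Relabelling therefore preserves the law of the answers. $\blacksquare$

**Lemma B.2 (Stopped Hellinger bound).** *Let $\mathbb P$ and $\mathbb Q$ be laws of $(w_1,\dots,w_T)$ with $\mathbb P\ll\mathbb Q$. Let $h_t^2$ be the squared Hellinger distance between their conditional laws of $w_t$ given $\mathcal F_{t-1}$. There is a stopping time $\tau\le T$ such that*

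*(i) $\mathrm{TV}(\mathbb P,\mathbb Q)\le4\big(\mathbb E_{\mathbb P}\sum_{t\le\tau}h_t^2\big)^{1/2}$;*

*(ii) $\mathbb E_{\mathbb P}V_\tau\le4\,\mathbb E_{\mathbb Q}V_T$ for every predictable non-decreasing process with $V_0=0$.*

*Proof.* Let $L_t$ be the likelihood ratio on $\mathcal F_t$. Let $\tau$ be the first time at which $L_t\notin(1/4,4)$, or $T$ if there is no such time. The event $\{\tau\ge t\}$ belongs to $\mathcal F_{t-1}$, and on it $1/4<L_{t-1}<4$.

Part (ii) follows by writing $V_\tau=\sum_t1_{\{\tau\ge t\}}(V_t-V_{t-1})$ and changing measure in each term. For (i), telescoping gives

$$1-\mathbb E_{\mathbb Q}\sqrt{L_\tau}=\sum_t\mathbb E_{\mathbb Q}\big[1_{\{\tau\ge t\}}\sqrt{L_{t-1}}\,h_t^2\big]\le2\,\mathbb E_{\mathbb P}\sum_{t\le\tau}h_t^2.$$

Hence $\frac12\mathbb E_{\mathbb Q}|L_\tau-1|\le2(\mathbb E_{\mathbb P}\sum_{t\le\tau}h_t^2)^{1/2}$. On $\{\tau<T\}$,

$$\mathbb E_{\mathbb Q}\big[|L_T-1|\,\big|\,\mathcal F_\tau\big]\le L_\tau+1\le\tfrac53|L_\tau-1|.$$

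So $\mathbb E_{\mathbb Q}|L_T-1|\le\frac53\mathbb E_{\mathbb Q}|L_\tau-1|$, which proves (i). $\blacksquare$

**Lemma B.3 (Adaptively closed paths).** *For every deterministic strategy that asks $T$ distinct pairs in $[N]$,*

$$\mathbb E_{\mathbb Q}\sum_{t=1}^T\big((A_{t-1}^2)_{i_tj_t}\big)^2\lesssim T^{3/2}.$$

*Proof.* For $u\ne v$, let $M_t^{uv}=(A_t^2)_{uv}$. A query $\{u,l\}$ with $l\ne v$ adds $w_t(A_{t-1})_{vl}$ to this process, and the case $\{v,l\}$ with $l\ne u$ is symmetric. All other queries leave it unchanged.

Thus $M^{uv}$ is a martingale with predictable quadratic variation at most $(GB+BG)_{uv}$, where $B$ is the entrywise square of $A_T$. Theorem C.1 gives

$$\mathbb E_{\mathbb Q}\sum_{u\ne v}\max_t(M_t^{uv})^4\lesssim\mathbb E_{\mathbb Q}\big[\|G\|_F^2\|B\|_F^2\big]=4T\,\mathbb E_{\mathbb Q}\sum_tw_t^4=12T^2.$$

The claim follows from (1) and Jensen's inequality. $\blacksquare$

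**Lemma B.4 (Weighted Gram matrices).** *Let $X$ be an $N\times d$ matrix of independent standard Gaussians, and let $M$ be diagonal with non-negative entries. Then*

$$\big(\mathbb E\|XMX^\top-(\operatorname{tr}M)I\|^4\big)^{1/4}\lesssim\sqrt N\,\|M\|_F+N\|M\|.$$

*Proof.* The unit sphere of $\mathbb R^N$ has a $1/4$-net with at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest modulus of its quadratic form on this net. For each unit vector $u$, the vector $X^\top u$ is standard Gaussian. Apply Theorem C.2 with $s=3N+z$ and take a union bound over the net. For all $z\ge0$,

$$\Pr\Big(\|XMX^\top-(\operatorname{tr}M)I\|>4\|M\|_F\sqrt{3N+z}+4\|M\|(3N+z)\Big)\le2e^{-z}.$$

Integrating this tail proves the claim. $\blacksquare$

## Appendix C. External Results

The first statement is the Brownian form of two classical martingale inequalities, read at integer times.

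**Theorem C.1 (Doob and Burkholder–Davis–Gundy; Revuz and Yor, 1999, Chapters II and IV).** *Let $w_1,\dots,w_T$ be independent $N(0,1)$ variables, and let $(b_t)$ be predictable. Put $M_t=\sum_{s\le t}b_sw_s$ and $V=\sum_{s\le T}b_s^2$. Then $\mathbb E\max_tM_t^2\le4\,\mathbb EV$ and $\mathbb E\max_tM_t^4\lesssim\mathbb EV^2$.*

**Theorem C.2 (Laurent and Massart, 2000, Lemma 1).** *Let $g\sim N(0,I_d)$, and let $M$ be diagonal with non-negative entries. For every $s>0$,*

$$\Pr\big(|g^\top Mg-\operatorname{tr}M|>2\|M\|_F\sqrt s+2\|M\|s\big)\le2e^{-s}.$$

**Theorem C.3 (Diaconis and Freedman, 1987).** *One coordinate of a uniform point on the sphere of radius $\sqrt k$ in $\mathbb R^k$ is within total variation distance $O(1/k)$ of $N(0,1)$.*

**Theorem C.4 (Bubeck et al., 2016; Eldan and Mikulincer, 2020).** *Fix $p\in(0,1)$ and restrict all graphs to $[n]$. If $n^3/d\to\infty$, then $\mathrm{TV}(\mathbb G_p(\mathbb S_d),\mathrm{ER}_p)\to1$. If $|\alpha|=1$ and $n^3/d_\alpha\to\infty$, then $\mathrm{TV}(\mathbb G_p(\mathbb P_\alpha),\mathrm{ER}_p)\to1$.*
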